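# How Much Collinearity Can Efficient Variable Selection Tolerate? A Sharp Spectral Condition for the $GC_p$ Criterion in Normal Multivariate Linear Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider variable selection in a normal multivariate linear regression model with unknown error covariance. The number of responses is proportional to the sample size $n$, and the number $k$ of explanatory variables may be proportional to $n$ as well. Let $q$ be the least positive integer such that, after the $q$ largest and $q$ smallest eigenvalues of $X'X$ are deleted, the remaining ones differ by a factor of at most $q$. If $q=o(n)$, we show that the modified $C_p$ criterion is asymptotically loss and mean efficient, uniformly over the parameters and over all families of candidate models. This includes all-subsets search, although the sample covariance matrix is inconsistent. Conversely, for every sequence of spectra with $q\ne o(n)$, there are designs with those spectra for which no rule is efficient in best-subset selection with a bound on the model size. For standardized explanatory variables, efficiency holds whenever the average variance inflation factor is $o(n)$.

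**Key words:** All-subsets selection, Collinearity, Generalized $C_p$ criterion, High-dimensionality, Loss efficiency, Mean efficiency.

## 1. Introduction

Suppose that an $n\times p$ matrix of responses is generated by

$$Y\sim N_{n\times p}(X\Theta_*,\Sigma_*\otimes I_n),$$

where $X$ is a non-stochastic $n\times k$ matrix of rank $k$ with columns $x_1,\dots,x_k$. The coefficient matrix $\Theta_*$ and the positive definite matrix $\Sigma_*$ are unknown. A candidate model is a subset $j$ of $\omega=\{1,\dots,k\}$. We write $k_j$ for its size, $X_j$ for the corresponding columns of $X$, and $P_j$ for the projection onto their span. With $S=Y'(I_n-P_\omega)Y/(n-k)$, the generalized $C_p$ criterion (Atkinson, 1980; Nagai *et al.*, 2012) is

$$GC_p(j|\alpha)=\mathrm{tr}\{Y'(I_n-P_j)YS^{-1}\}+\alpha pk_j\qquad(\alpha>0).$$

Put $m=n-k-p+1$ and $c_{\rm M}=(m-2)/(n-k)$. The choice $\alpha=2/c_{\rm M}$ gives the modified $C_p$ ($MC_p$) criterion of Fujikoshi and Satoh (1997). Throughout, $c>0$ is fixed and

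$$p\ge cn,\qquad k\ge2,\qquad p+k\le(1-c)n. \tag{1}$$

A selection rule is efficient if the selected model has asymptotically the same loss as the best candidate. Yanagihara (2020) found penalties that make the $GC_p$ criterion efficient over all subsets when $p/n$ converges to a limit in $[0,1)$. He assumed that $k$ is fixed and that $X'X/n$ has a positive definite limit. The latter assumption, his A2, looks like a technical convenience. Both the loss and the criterion depend on $X$ only through projections, and the classical univariate efficiency theorem of Li (1987) places no condition on the eigenvalues of $X'X$. We ask how much of this assumption is really needed when $k$ grows.

The closest result for growing $k$ is that of Imori (2023). He allows both $p$ and $k$ to be proportional to $n$, and he permits some misspecification of the full model. However, his conditions require the candidate family $\mathcal J$ to satisfy $\log\#\mathcal J=o(n)$, so they cover all-subsets search only when $k=o(n)$. Bai *et al.* (2018) and Oda and Yanagihara (2019) also allow proportional dimensions, but they study consistency. For a single response, all-subsets search can inflate the risk by a factor of order $\log k$ (Foster and George, 1994).

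The obstacle to removing the restriction on $\#\mathcal J$ is the use of $S^{-1}$ in place of $\Sigma_*^{-1}$. For a model whose bias has rank one, this replacement, after the correction $c_{\rm M}$, multiplies the squared bias by $(m-2)/\chi^2_m$. A small relative error $\delta$ thus has probability roughly $\exp(-m\delta^2/4)$, which cannot be summed over $2^k$ models when $k$ is proportional to $n$.

We determine exactly which spectra of $X'X$ rule out this obstacle for every candidate family. The answer is that a trimmed condition number must be $o(n)$. Under this condition, no restriction on $\mathcal J$, $\Theta_*$ or $\Sigma_*$ is needed. Without it, every selection rule can fail, even one that knows $\Theta_*$.

Section 2 defines uniform efficiency and the collinearity index. Section 3 states the results, and Section 4 gives examples and describes what remains open. All proofs are in the Appendix.

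## 2. Formulation of Uniform Efficiency and the Collinearity Index

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. The letter $C$ denotes a positive constant that depends only on $c$ and may change from line to line. The sample size is always assumed to exceed a constant depending only on $c$.

Let

$$\Phi=\Theta_*\Sigma_*^{-1/2},\quad \mathcal E=(Y-X\Theta_*)\Sigma_*^{-1/2},\quad \Gamma_j=(I_n-P_j)X\Phi,\quad B_j=\Gamma_j'\Gamma_j .$$

The entries of $\mathcal E$ are independent standard normal variables, and $B_j$ is the noncentrality matrix of model $j$. The loss and its mean are

$$\mathcal L(j)=\|(X\Theta_*-P_jY)\Sigma_*^{-1/2}\|^2=\mathrm{tr}B_j+\|P_j\mathcal E\|^2,\qquad \mathcal R(j)=\mathrm{tr}B_j+pk_j .$$

A candidate family $\mathcal J$ is any nonempty collection of nonempty subsets of $\omega$. We exclude the empty model because its loss can be zero. Let $\hat j_\alpha$, $\hat j_{\rm LE}$ and $j_{\rm ME}$ minimize $GC_p(j|\alpha)$, $\mathcal L(j)$ and $\mathcal R(j)$ over $\mathcal J$, respectively. The minimizers need not be unique, and $\mathcal J$ need not contain the true model.

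The *spectrum* of $X$ is the list $\Lambda=(\lambda_1\ge\dots\ge\lambda_k)$ of the eigenvalues of $X'X$, all of which are positive. A *selection rule* $\hat j$ is a possibly randomized function of $(Y,X,\mathcal J)$ with values in $\mathcal J$. The following is a uniform version of the usual efficiency properties (Shibata, 1981; Shao, 1997).

**Definition 1** *Fix a sequence of dimensions satisfying (1) and a sequence of spectra. A rule $\hat j$ is uniformly loss efficient if*

$$\mathcal L(\hat j)/\mathcal L(\hat j_{\rm LE})\xrightarrow{p}1$$

*along every sequence $(X,\mathcal J,\Theta_*,\Sigma_*)$ in which $X$ has the given spectrum. It is uniformly mean efficient if $E[\mathcal L(\hat j)]/\mathcal R(j_{\rm ME})\to1$ along every such sequence.*

**Definition 2** *The collinearity index of $\Lambda$ is*

$$q=\min\{h\in\{1,2,\dots\}\mid 2h\ge k\ \text{ or }\ \lambda_{h+1}\le h\lambda_{k-h}\}.$$

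In particular, $q\le\lceil k/2\rceil$ and $q\le\lceil\lambda_1/\lambda_k\rceil$. Our two conditions are as follows.

C1. $c_{\rm M}\alpha\to2$.

C2. $q/n\to0$.

## 3. Main Results

### 3.1. Efficiency below the Threshold

The main step is deterministic. Although there are $2^k$ noncentrality matrices, their large parts lie in a much smaller number of low-dimensional subspaces. Let $\Pi_U$ denote the projection onto a subspace $U$ of $\mathbb R^p$ (see Appendix A.1 for the proof).

**Lemma 1** *Let $d$ be an integer with $q\le d\le n$. There is a collection $\mathcal U$ of at most $n(en/d)^{4d}$ subspaces of $\mathbb R^p$, depending only on $X$, $\Phi$ and $d$, with the following properties. Each subspace has dimension at most $4d$, and for every $j\subseteq\omega$ some $U\in\mathcal U$ satisfies*

$$\|(I_p-\Pi_U)B_j\|\le\frac{2\sqrt{qn}}{d}\,\mathrm{tr}B_j .$$

The proof uses the row selection theorem of Guruswami and Sinop (2012) and Maurey's sampling argument (Pisier, 1981; for matrices, see Frieze *et al.*, 2004).

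Define

$$Q=c_{\rm M}\Sigma_*^{1/2}S^{-1}\Sigma_*^{1/2},\qquad \varepsilon=\Big(\frac qn\Big)^{1/6}\sqrt{\log\frac{en}{q}}.$$

Condition C2 implies $\varepsilon\to0$. Under (1), $Q$ does not approach $I_p$ in operator norm. Nevertheless, Lemma 1 shows that it acts like $I_p$ on all the noncentrality matrices at once (see Appendix A.2).

**Lemma 2** *With probability at least $1-Cn^{-9}$, we have $\|Q\|_{\rm op}\le C$, $|\mathrm{tr}\,Q-p|\le C\varepsilon p$, and*

$$|\mathrm{tr}(B_jQ)-\mathrm{tr}B_j|\le C\varepsilon\,\mathrm{tr}B_j\qquad\text{for all }j\subseteq\omega .$$

This gives a uniform expansion of the criterion (see Appendix A.3).

**Lemma 3** *With probability at least $1-Cn^{-9}$, every nonempty $j\subseteq\omega$ satisfies*

$$|\mathcal L(j)-\mathcal R(j)|\le C\sqrt{\frac{\log n}{n}}\;\mathcal R(j), \tag{2}$$

$$\big|c_{\rm M}GC_p(j|\alpha)-\mathrm{tr}(\mathcal E'\mathcal EQ)-\mathcal R(j)-(c_{\rm M}\alpha-2)pk_j\big|\le C\varepsilon\,\mathcal R(j). \tag{3}$$

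The term $\mathrm{tr}(\mathcal E'\mathcal EQ)$ does not depend on $j$. After controlling the loss on the exceptional event, we obtain the first main theorem (see Appendix A.4).

**Theorem 1** *Suppose that (1) holds, and put $\eta=\varepsilon+|c_{\rm M}\alpha-2|$. There is a constant $C$ such that, whenever $\eta\le1/C$, every $\mathcal J$, $\Theta_*$ and $\Sigma_*$ satisfy*

$$P\left(\frac{\mathcal L(\hat j_\alpha)}{\mathcal L(\hat j_{\rm LE})}\le1+C\eta\right)\ge1-Cn^{-9},\qquad \left|\frac{E[\mathcal L(\hat j_\alpha)]}{\mathcal R(j_{\rm ME})}-1\right|\le C\eta .$$

### 3.2. Impossibility above the Threshold

For the converse, we build a design with a prescribed spectrum that contains $r$ pairs of nearly equal columns. Choosing one column from each pair leaves a bias that is nearly of rank one. The direction of this bias records all $r$ choices.

For $r\le p$, $0<\gamma\le1/4$ and $\sigma\in\{-1,1\}^r$, define

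$$\Sigma_\sigma^{-1}=\begin{pmatrix}I_r-\gamma\sigma\sigma'/r&O\\O&I_{p-r}\end{pmatrix},\qquad \mathcal J_r=\{j\subseteq\omega\mid 1\le k_j\le r\ \text{ or }\ k_j\ge2r\}.$$

All eigenvalues of $\Sigma_\sigma$ lie in $[1,4/3]$. The construction has the following properties (see Appendix A.5).

**Lemma 4** *Let $\Lambda$ be any spectrum, and let $r$ be an integer with $8\le r\le\min\{p,(q-1)/16\}$. There exist a design $X$ with spectrum $\Lambda$, a matrix $\Theta_*$ with exactly $2r$ nonzero rows, distinct models $j_\tau$ of size $r$ indexed by $\tau\in\{-1,1\}^r$, and a number $b\in[3/2,25/16]$ such that, for every $\sigma$, the following hold when $\Sigma_*=\Sigma_\sigma$.*

(*1*) *$\mathcal R(j_\sigma)\le pr(b-\gamma/2)$.*

(*2*) *$\mathcal R(j)\ge pr(b-\gamma/4)$ for every $j\in\mathcal J_r$, except possibly the models $j_\tau$ with $|\sigma'\tau|>r/2$.*

An efficient rule would therefore have to estimate $\sigma$. This is impossible when the spike $\gamma$ is weak, a phenomenon familiar from principal component analysis (Johnstone and Lu, 2009; Birnbaum *et al.*, 2013). A standard change of measure then gives the second main theorem (see Appendix A.6).

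**Theorem 2** *Suppose that (1) holds. There is a constant $C$ with the following property. Let $\Lambda$ be any spectrum with $q\ge C\log n$, put*

$$r=\min\{p,\lfloor(q-1)/16\rfloor\},\qquad\gamma=\tfrac14\sqrt{r/n},$$

*and take $X$ and $\Theta_*$ from Lemma 4. Let $\mathcal J\subseteq\mathcal J_r$ contain all models of size $r$. Then for every selection rule $\hat j$, even one that knows $\Theta_*$, there is a $\sigma$ such that, when $\Sigma_*=\Sigma_\sigma$,*

$$P\left(\frac{\mathcal L(\hat j)}{\mathcal L(\hat j_{\rm LE})}\ge1+\frac1C\sqrt{\frac qn}\right)\ge1-Cn^{-9},\qquad \frac{E[\mathcal L(\hat j)]}{\mathcal R(j_{\rm ME})}\ge1+\frac1C\sqrt{\frac qn}.$$

One admissible family is $\{j\mid1\le k_j\le r\}$, which is best-subset selection with a bound on the size. Another is $\mathcal J_r$ itself. It contains the true model and every overspecified model. Since $2r\le k/16$, it omits only an exponentially small fraction of all subsets.

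### 3.3. A Necessary and Sufficient Condition

The two theorems combine into an exact characterization (see Appendix A.7).

**Corollary 1** *Fix a sequence of dimensions satisfying (1) and a sequence of spectra.*

(*1*) *A uniformly loss efficient rule exists if and only if Condition C2 holds.*

(*2*) *The $GC_p$ criterion is uniformly loss efficient if and only if Conditions C1 and C2 hold.*

*Both statements remain true with "mean" in place of "loss".*

The role of the penalty in Condition C1 is already known from Imori (2023). The new part is Condition C2. In particular, whenever any rule is uniformly efficient for a sequence of spectra, the $MC_p$ criterion is.

The same holds for the $HEMC_p$ criterion of Yanagihara (2020), whose penalty under (1) is $2/c_{\rm M}+o(1)$. His $HEGC_p$ penalty is $2n/(n-p)+o(1)$, which satisfies Condition C1 only when $k/n\to0$.

For standardized columns, only the small eigenvalues need to be checked (see Appendix A.8).

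**Corollary 2** *Suppose that (1) and Condition C1 hold, and that $\|x_i\|^2=n$ for all $i$. If*

$$\mathrm{tr}\{(I_k+X'X)^{-1}\}=o(n), \tag{4}$$

*then the $GC_p$ criterion is uniformly loss and mean efficient. In particular, this holds if the average of the variance inflation factors $n\{(X'X)^{-1}\}_{ii}$ is $o(n)$.*

## 4. Examples and Remarks

*Strong correlation is usually harmless.* An equicorrelated design has $q=1$, however close the correlation is to one. More generally, suppose that $X'X=LL'+\Psi$, where $L$ has rank $o(n)$ and $\Psi$ is positive definite with condition number $o(n)$. Weyl's inequalities give Condition C2. All-subsets selection by the $MC_p$ criterion is therefore efficient for such factor designs, whatever the size of the loadings. Since rescaling the columns does not change the projections $P_j$, Theorem 1 may be applied after any rescaling.

*The critical condition number has order $n$.* Let $k$ be proportional to $n$. The condition $\lambda_1/\lambda_k=o(n)$ suffices for efficiency. It cannot be replaced by $\lambda_1/\lambda_k\le\delta n$ for any fixed $\delta>0$. Indeed, if $\lfloor k/2\rfloor$ eigenvalues equal $\delta n$ and the others equal one, then $q$ is proportional to $n$ and Theorem 2 applies.

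*The threshold is caused by the unknown covariance.* If $\Sigma_*$ is known, we may use it in place of $S$ and take $\alpha=2$. The arguments of Appendices A.3 and A.4 then apply with $Q=I_p$ and give efficiency for every design.

*What remains open.* Theorem 1 covers the family of all nonempty subsets, but Theorem 2 omits the sizes strictly between $r$ and $2r$. Thus Condition C2 is necessary for efficiency over all families, and already over the size-bounded ones. We do not know whether it is necessary for the single family of all nonempty subsets. We also do not determine the exact rate of the worst-case excess loss. For $q\ge C\log n$, our bounds place it between the orders $(q/n)^{1/2}$ and $(q/n)^{1/6}\{\log(en/q)\}^{1/2}$.

## Appendix

## A. Proofs of Lemmas and Theorems

### A.1. Proof of Lemma 1

We use Theorem 1.1 of Guruswami and Sinop (2012), stated here for rows.

**Lemma A.1** *Suppose that $A$ is within squared Frobenius distance $\delta$ of a matrix of rank at most $h$, and let $s\ge h$ be an integer. There is a set of at most $s$ rows of $A$ such that the squared distances of all rows of $A$ from their span sum to at most $(s+1)\delta/(s+1-h)$.*

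Let $\phi_i'$ be the $i$th row of $\Phi$. If $k\le2q$, the single subspace spanned by all the $\phi_i$ proves Lemma 1. We may therefore assume that $k>2q$. Putting $a=\lambda_{k-q}$, we then have $\lambda_{q+1}\le qa$.

Fix $j$ and write $t=\mathrm{tr}B_j=\|\Gamma_j\|^2$. Any subspace will do if $t=0$, so suppose that $t>0$. Let $j^c=\omega\setminus j$. Because $x_i'\Gamma_j=0$ for $i\in j$,

$$B_j=\Phi'X'\Gamma_j=\sum_{i\in T}\phi_ix_i'\Gamma_j\qquad\text{whenever }j^c\subseteq T\subseteq\omega. \tag{A.1}$$

*Step 1: the small eigenvalues.* The matrix $G=X_{j^c}'(I_n-P_j)X_{j^c}$ is the inverse of the principal submatrix of $(X'X)^{-1}$ indexed by $j^c$. At most $q$ eigenvalues of $(X'X)^{-1}$ exceed $1/a$. By interlacing, at most $q$ eigenvalues of $G$ are less than $a$.

Let $\Phi_{j^c}$ consist of the rows of $\Phi$ indexed by $j^c$, so that $t=\mathrm{tr}(\Phi_{j^c}'G\Phi_{j^c})$. Projecting onto the eigenvectors of $G$ with eigenvalues less than $a$ shows that $\Phi_{j^c}$ is within squared distance $t/a$ of a matrix of rank at most $q$.

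Lemma A.1 with $s=2q$ gives a set $J_1$ of at most $2q$ indices with the following property. If $\Pi_1$ is the projection onto $\mathrm{span}\{\phi_i\mid i\in J_1\}$ and $\psi_i=(I_p-\Pi_1)\phi_i$ for all $i\in\omega$, then

$$\sum_{i\in j^c}\|\psi_i\|^2\le 2t/a. \tag{A.2}$$

*Step 2: enlarging $j^c$ to a set with a short description.* Define

$$T_0=\{i\in\omega\mid\|\psi_i\|^2\le2t/(ad)\},\qquad J_2=j^c\setminus T_0,\qquad T=T_0\cup J_2 .$$

Then $T\supseteq j^c$. By (A.2), $\#J_2\le d$ and

$$\sum_{i\in T}\|\psi_i\|^2\le\frac{2t}{a}\Big(1+\frac kd\Big)\le\frac{4nt}{ad}. \tag{A.3}$$

Once $J_1$ is given, $T_0$ is a sublevel set of a fixed list of $k$ numbers. It therefore has at most $k+1$ possible values, whatever $j$ and $t$ are.

*Step 3: the large eigenvalues.* Let $P_0$ be the projection onto $q$ leading left singular vectors of $X$, chosen independently of $j$. Put

$$A=\sum_{i\in T}\psi_ix_i'P_0,\qquad g_i=\Gamma_j'(I_n-P_0)x_i .$$

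By (A.1),

$$B_j=\Pi_1B_j+A\Gamma_j+\sum_{i\in T}\psi_ig_i'. \tag{A.4}$$

The matrix $A$ has rank at most $q$ and is determined by $J_1$ and $T$. Moreover,

$$\sum_{i\in\omega}\|g_i\|^2=\|X'(I_n-P_0)\Gamma_j\|^2\le\lambda_{q+1}t\le qat .$$

Let $w=\sum_{i\in T}\|\psi_i\|\|g_i\|$. The Cauchy–Schwarz inequality and (A.3) give $w^2\le4qnt^2/d$.

*Step 4: sampling.* Suppose that $w>0$, and draw $i\in T$ with probability $\|\psi_i\|\|g_i\|/w$. The random matrix $w\psi_ig_i'/(\|\psi_i\|\|g_i\|)$ has norm $w$, and its mean is the last sum in (A.4). The average of $d$ independent copies has mean squared error at most $w^2/d$.

Hence there are a set $J_3$ of at most $d$ indices and a matrix $\tilde B$, with columns in $\mathrm{span}\{\psi_i\mid i\in J_3\}$, such that

$$\Big\|\sum_{i\in T}\psi_ig_i'-\tilde B\Big\|\le\frac{2\sqrt{qn}}{d}\,t. \tag{A.5}$$

If $w=0$, take $J_3=\emptyset$ and $\tilde B=O$.

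Let $U$ be spanned by the columns of $A$ and the vectors $\phi_i$ with $i\in J_1\cup J_3$. Its dimension is at most $3q+d\le4d$. It contains the columns of $\Pi_1B_j$, $A\Gamma_j$ and $\tilde B$, so (A.4) and (A.5) give the required inequality.

Finally, $U$ is determined by $(J_1,T_0,J_2,J_3)$. There are at most $(en/d)^d$ subsets of $\omega$ of size at most $d$, and $J_1$ is a union of two such subsets. The number of possible subspaces is therefore at most $(k+1)(en/d)^{4d}\le n(en/d)^{4d}$. ■

### A.2. Proof of Lemma 2

We can write $Q=(m-2)(G'G)^{-1}$, where $G$ is now an $(n-k)\times p$ standard normal matrix independent of $P_\omega\mathcal E$. Each diagonal entry of $Q$ is distributed as $(m-2)/\chi_m^2$. We first truncate $Q$.

**Lemma A.2** *There are a symmetric random matrix $\tilde Q$ and a number $\rho$ such that $\|\tilde Q\|_{\rm op}\le C$, $P(\tilde Q\ne Q)\le e^{-n/C}$ and $|\rho-1|\le C/\sqrt n$. Moreover, for every fixed $p\times p$ matrix $A$ and every $t>0$,*

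$$P\Big(|\mathrm{tr}\{A(\tilde Q-\rho I_p)\}|>C\|A\|\sqrt{t/n}\Big)\le2e^{-t}. \tag{A.6}$$

(Proof of Lemma A.2) The smallest singular value of $G$ is less than $\sqrt{n-k}-\sqrt p-x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). By (1), $\sqrt{n-k}-\sqrt p\ge c\sqrt n/2$. Define

$$f(s)=\frac{m-2}{\max\{s^2,c^2n/16\}},\qquad\tilde Q=f\big((G'G)^{1/2}\big).$$

The first two assertions follow.

The function $f$ is even and has Lipschitz constant at most $C/\sqrt n$. If symmetric matrices $A_1$ and $A_2$ have orthonormal eigenpairs $(a_i,u_i)$ and $(b_l,v_l)$, then

$$\|f(A_1)-f(A_2)\|^2=\sum_{i,l}\{f(a_i)-f(b_l)\}^2(u_i'v_l)^2\le\frac Cn\|A_1-A_2\|^2 .$$

Since $f$ is even, $\tilde Q$ is the lower right block of $f$ applied to $\begin{pmatrix}O&G\\G'&O\end{pmatrix}$. Thus $\mathrm{tr}(A\tilde Q)$ is a function of $G$ with Lipschitz constant at most $C\|A\|/\sqrt n$.

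Orthogonal invariance gives $E[\tilde Q]=\rho I_p$ for some $\rho$. An $L$-Lipschitz function of a standard normal vector deviates from its mean by more than $L\sqrt{2t}$ with probability at most $2e^{-t}$ (Boucheron *et al.*, 2013, Theorem 5.6). This proves (A.6).

For sufficiently large $C$, each of the events

$$|Q_{11}-1|\le C/\sqrt n,\qquad|\tilde Q_{11}-\rho|\le C/\sqrt n,\qquad Q=\tilde Q$$

has probability at least $3/4$. They therefore intersect, which proves the bound on $|\rho-1|$. ■

Apply Lemma 1 with $d=\lceil n(q/n)^{1/3}\rceil$. Then $q\le d\le n$, and

$$\sqrt{qn}/d\le\varepsilon,\qquad d\log(en/d)\le2n\varepsilon^2,\qquad n\varepsilon^2\ge n^{2/3}.$$

Put $\Xi=\tilde Q-\rho I_p$. For each $U\in\mathcal U$, take a $1/4$-net of its unit sphere with at most $9^{4d}$ points. The norm $\|\Pi_U\Xi\Pi_U\|_{\rm op}$ is at most twice the maximum of $|u'\Xi u|$ over this net. All the nets together contain at most $\exp(Cn\varepsilon^2)$ points. Apply (A.6) to each matrix $uu'$, with $t$ a sufficiently large multiple of $n\varepsilon^2$. With probability at least $1-2\exp(-n^{2/3})$,

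$$\max_{U\in\mathcal U}\|\Pi_U\Xi\Pi_U\|_{\rm op}\le C\varepsilon. \tag{A.7}$$

For each $j$, take $U$ from Lemma 1 and put

$$A_j=B_j-\Pi_UB_j\Pi_U=(I_p-\Pi_U)B_j+\Pi_UB_j(I_p-\Pi_U).$$

This matrix is non-random and satisfies $\|A_j\|\le4\varepsilon\,\mathrm{tr}B_j$. Apply (A.6) with $t=n$ to every $A_j$ and to $I_p$. With probability at least $1-2(2^k+1)e^{-n}$,

$$|\mathrm{tr}(A_j\Xi)|\le C\varepsilon\,\mathrm{tr}B_j\ \text{ for all }j,\qquad|\mathrm{tr}\,\Xi|\le C\sqrt p. \tag{A.8}$$

Since $B_j$ is positive semidefinite, (A.7) gives $|\mathrm{tr}(\Pi_UB_j\Pi_U\Xi)|\le C\varepsilon\,\mathrm{tr}B_j$. Combining this with (A.8) and $|\rho-1|\le C/\sqrt n\le C\varepsilon$ proves Lemma 2 on the event $Q=\tilde Q$. ■

### A.3. Proof of Lemma 3

Let $A$ be a fixed positive semidefinite matrix with $\|A\|_{\rm op}\le C$, and put $t_j=10k_j\log n$.

The variable $\mathrm{tr}(\Gamma_j'\mathcal EA)$ is centered normal with variance at most $C\,\mathrm{tr}B_j$. Its absolute value is therefore at most $C(t_j\mathrm{tr}B_j)^{1/2}$ with probability at least $1-2e^{-t_j}$.

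The variable $\mathrm{tr}(\mathcal E'P_j\mathcal EA)$ is a weighted sum of $pk_j$ independent $\chi^2_1$ variables, with weights in $[0,\|A\|_{\rm op}]$. By Lemma 1 of Laurent and Massart (2000), it is within $2\|A\|_{\rm op}(\sqrt{pk_jt_j}+t_j)$ of its mean $k_j\mathrm{tr}A$ with probability at least $1-2e^{-t_j}$.

We have $2(pk_j\mathrm{tr}B_j)^{1/2}\le\mathcal R(j)$, $p\ge cn$, and

$$\sum_{j\ne\emptyset}e^{-t_j}=(1+n^{-10})^k-1\le2n^{-9}.$$

Hence, with probability at least $1-8n^{-9}$, every nonempty $j$ satisfies

$$|\mathrm{tr}(\Gamma_j'\mathcal EA)|+|\mathrm{tr}(\mathcal E'P_j\mathcal EA)-k_j\mathrm{tr}A|\le C\sqrt{\frac{\log n}{n}}\;\mathcal R(j). \tag{A.9}$$

Taking $A=I_p$ proves (2).

The left side of (A.9) depends on $\mathcal E$ only through $P_\omega\mathcal E$, which is independent of $Q$. On the event of Lemma 2, we may therefore condition on $Q$ and take $A=Q$. Expanding the criterion gives

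$$c_{\rm M}GC_p(j|\alpha)=\mathrm{tr}(\mathcal E'\mathcal EQ)+\mathrm{tr}(B_jQ)+2\mathrm{tr}(\Gamma_j'\mathcal EQ)-\mathrm{tr}(\mathcal E'P_j\mathcal EQ)+c_{\rm M}\alpha pk_j .$$

Inequality (3) now follows from Lemma 2, (A.9) and $\sqrt{(\log n)/n}\le\varepsilon$. ■

### A.4. Proof of Theorem 1

Write $\ell=j_{\rm ME}$, and let $\Omega$ be the event of Lemma 3. On $\Omega$, inequality (3) and $pk_j\le\mathcal R(j)$ give

$$(1-C\eta)\mathcal R(\hat j_\alpha)\le(1+C\eta)\mathcal R(\ell).$$

For sufficiently small $\eta$, it follows from (2) that

$$(1-C\eta)\mathcal R(\ell)\le\mathcal L(\hat j_{\rm LE})\le\mathcal L(\hat j_\alpha)\le(1+C\eta)\mathcal R(\ell)\quad\text{on }\Omega. \tag{A.10}$$

This proves the assertion about the loss and the lower bound on its mean.

It remains to bound the contribution of $\Omega^c$ uniformly in the parameters. Put $Z=X\Phi+\mathcal E$. Since $X\Phi-P_jZ=(P_\omega-P_j)Z-P_\omega\mathcal E$,

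$$\mathcal L(\hat j_\alpha)\le2\|(P_\omega-P_{\hat j_\alpha})Z\|^2+2\|\mathcal E\|^2 .$$

We may assume that $c_{\rm M}\alpha\le3$. Subtracting the residual sum of squares of the full model from both sides of $GC_p(\hat j_\alpha|\alpha)\le GC_p(\ell|\alpha)$ yields

$$\|(P_\omega-P_{\hat j_\alpha})Z\|^2\le\|Q^{-1}\|_{\rm op}\big\{\|Q\|_{\rm op}\|(P_\omega-P_\ell)Z\|^2+3pk_\ell\big\}.$$

We also have

$$\|(P_\omega-P_\ell)Z\|^2\le2\mathcal R(\ell)+2\|\mathcal E\|^2,\qquad\|Q^{-1}\|_{\rm op}\le\frac{\|\mathcal E\|^2}{m-2},\qquad\mathcal R(\ell)\ge cn.$$

Consequently,

$$\frac{\mathcal L(\hat j_\alpha)}{\mathcal R(\ell)}\le C(1+\mathrm{tr}\,Q)\Big(1+\frac{\|\mathcal E\|^2}{n}\Big)^2 .$$

Because $Q_{ii}\sim(m-2)/\chi_m^2$ and $\|\mathcal E\|^2\sim\chi^2_{np}$, both $1+\mathrm{tr}\,Q$ and $1+\|\mathcal E\|^2/n$ have $L^6$ norm at most $Cn$. By Hölder's inequality, the left side has $L^2$ norm at most $Cn^3$. Its expectation over $\Omega^c$ is thus at most

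$$Cn^3P(\Omega^c)^{1/2}\le Cn^{-3/2}\le C\eta.$$

Together with (A.10), this proves the theorem. ■

### A.5. Proof of Lemma 4

*The design.* The minimality of $q$ gives $k>2(q-1)$ and $\lambda_q>(q-1)\lambda_{k-q+1}$. Hence $2r+1\le k$ and

$$\lambda_{r+1}\ge16r\,\lambda_{k-r+1}. \tag{A.11}$$

Put $a_i=\lambda_{i+1}^{1/2}$ for $i=1,\dots,r$, $a=(a_1,\dots,a_r)'$ and $A=\mathrm{diag}(a)$. Since $\|a\|^2\le r\lambda_1$, there is a unit vector $v\in\mathbb R^{r+1}$ whose first $r$ coordinates are $a/\sqrt{r\lambda_1}$.

Choose a symmetric matrix $K$ of order $r+1$ that has eigenvalue $\lambda_1$ on $v$ and eigenvalues $\lambda_{k-r+1},\dots,\lambda_k$ on the orthogonal complement of $v$. Its leading $r\times r$ block has the form

$$H=aa'/r+H_0,\qquad O\preceq H_0\preceq\lambda_{k-r+1}I_r .$$

Choose orthonormal vectors $e_1,\dots,e_r\in\mathbb R^n$, and vectors $z_1,\dots,z_{r+1}$ that are orthogonal to them and have Gram matrix $K$. The first $2r+1$ columns of $X$ are

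$$x_{i,\pm}=(a_ie_i\pm z_i)/\sqrt2\quad(i=1,\dots,r),\qquad z_{r+1}.$$

The other columns are orthogonal to these and to one another. Their squared lengths are the unused members of $\Lambda$. The pair $(x_{i,+},x_{i,-})$ is an orthogonal transform of $(a_ie_i,z_i)$, so $X$ has spectrum $\Lambda$.

Put $V=(e_1,\dots,e_r)$ and define $\Theta_*$ by $X\Theta_*=\sqrt{pr}\,(V,O)$. Since $e_i=(x_{i,+}+x_{i,-})/(\sqrt2a_i)$, exactly $2r$ rows of $\Theta_*$ are nonzero. With $N_j=V'(I_n-P_j)V$, the mean loss under $\Sigma_\sigma$ is

$$\frac{\mathcal R(j)}{pr}=\frac{k_j}{r}+\mathrm{tr}N_j-\frac\gamma r\sigma'N_j\sigma. \tag{A.12}$$

*Models with one column from each pair.* Let $j_\tau$ consist of the columns $x_{i,\tau_i}$, and put $D_\tau=\mathrm{diag}(\tau)$. Then

$$V'X_{j_\tau}=A/\sqrt2,\qquad X_{j_\tau}'X_{j_\tau}=(A^2+D_\tau HD_\tau)/2.$$

Let $F=I_r+\mathbf 1_r\mathbf 1_r'/r$ and $F_0=A^{-1}H_0A^{-1}$. It follows that

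$$N_{j_\tau}=D_\tau\{I_r-(F+F_0)^{-1}\}D_\tau=\frac{\tau\tau'}{2r}+D_\tau N_0D_\tau,\qquad N_0=F^{-1}-(F+F_0)^{-1}.$$

Here $O\preceq N_0\preceq F^{-1}F_0F^{-1}$. By (A.11), $\mathrm{tr}N_0\le\mathrm{tr}F_0\le1/16$. Put $b=3/2+\mathrm{tr}N_0$. Equation (A.12) becomes

$$\frac{\mathcal R(j_\tau)}{pr}=b-\gamma\left\{\frac{(\sigma'\tau)^2}{2r^2}+\frac{\sigma'D_\tau N_0D_\tau\sigma}{r}\right\}.$$

The expression in braces is at least $1/2$ when $\tau=\sigma$. It is at most $1/8+1/16<1/4$ when $|\sigma'\tau|\le r/2$. This proves part (1), and part (2) for the models $j_\tau$.

*The remaining models.* If $k_j\ge2r$, then $\mathcal R(j)/(pr)\ge2>b$.

Suppose that $k_j\le r$ and that $j$ is not one of the $j_\tau$. Then $j$ misses both columns of $s\ge1$ pairs, and $k_j\ge r-s$. For each missed pair $i$, the vector $e_i$ is orthogonal to every column of $X_j$. Hence $\mathrm{tr}N_j\ge s$, and (A.12) gives

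$$\frac{\mathcal R(j)}{pr}\ge1-\frac sr+(1-\gamma)s\ge2-\frac1r-\gamma\ge\frac{13}{8}>b .$$

This completes the proof. ■

### A.6. Proof of Theorem 2

By (1) and the lower bound on $q$, we have $r\ge8$, and $r/q$ is bounded below by a positive constant depending only on $c$. In particular, Lemma 4 applies.

Let $\mathbb P_\sigma$ and $\mathbb P_0$ be the laws of the data with the mean of Lemma 4 and with covariance matrices $\Sigma_\sigma$ and $I_p$, respectively. Both laws include any randomization used by the rule. The two covariance matrices differ in one direction only, and $\gamma\le1/4$. Therefore

$$E_0\left[\Big(\frac{d\mathbb P_\sigma}{d\mathbb P_0}\Big)^2\right]=\Big(\frac{1-\gamma}{\sqrt{1-2\gamma}}\Big)^n=\Big(1+\frac{\gamma^2}{1-2\gamma}\Big)^{n/2}\le e^{n\gamma^2}=e^{r/16}.$$

Let $\mathcal A_\sigma$ be the event that $\hat j=j_\tau$ for some $\tau$ with $|\sigma'\tau|>r/2$. For fixed $\tau$, Hoeffding's inequality shows that the proportion of $\sigma$ with $|\sigma'\tau|>r/2$ is at most $2e^{-r/8}$. Hence $2^{-r}\sum_\sigma\mathbb P_0(\mathcal A_\sigma)\le2e^{-r/8}$. By the Cauchy–Schwarz inequality,

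$$2^{-r}\sum_\sigma\mathbb P_\sigma(\mathcal A_\sigma)\le\big(e^{r/16}\cdot2e^{-r/8}\big)^{1/2}=\sqrt2\,e^{-r/32}.$$

If the constant in $q\ge C\log n$ is large enough, some $\sigma$ therefore satisfies $\mathbb P_\sigma(\mathcal A_\sigma)\le n^{-9}$. Fix this $\sigma$. Outside $\mathcal A_\sigma$, Lemma 4 gives

$$\frac{\mathcal R(\hat j)}{\mathcal R(j_\sigma)}\ge\frac{b-\gamma/4}{b-\gamma/2}\ge1+\frac\gamma7 .$$

By increasing the same constant, we can make the relative error in (2) an arbitrarily small fixed multiple of $\gamma$. Thus, with probability at least $1-Cn^{-9}$,

$$\mathcal L(\hat j)\ge(1+\gamma/8)\max\{\mathcal L(j_\sigma),\mathcal R(j_\sigma)\}.$$

Since $j_\sigma\in\mathcal J$ and $\gamma\ge C^{-1}\sqrt{q/n}$, the assertion about the loss follows. The loss is nonnegative and $\gamma\ge n^{-1/2}/4$, so we also obtain

$$E[\mathcal L(\hat j)]\ge(1-Cn^{-9})(1+\gamma/8)\mathcal R(j_\sigma)\ge(1+\gamma/9)\mathcal R(j_{\rm ME}).\qquad■$$

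### A.7. Proof of Corollary 1

Theorem 1 shows that Conditions C1 and C2 imply both efficiency properties, and the $MC_p$ criterion always satisfies Condition C1.

If Condition C2 fails, then $q\ge\delta n$ along a subsequence for some $\delta>0$. Theorem 2 then excludes both properties for every rule.

Suppose finally that Condition C1 fails. Along a subsequence, $c_{\rm M}\alpha\to a\in[0,\infty]$ with $a\ne2$. Choose a finite $b>0$ strictly between $1$ and $a-1$. Take an orthogonal design with the given spectrum and $\mathcal J=\{\{1\},\{1,2\}\}$. Choose the parameters so that $\mathrm{tr}B_{\{1\}}=bp$ and $B_{\{1,2\}}=O$.

After rescaling its columns, this design has index one, so Lemma 3 applies with $\varepsilon\to0$. With probability tending to one, the criterion selects $\{1\}$ if $b<a-1$ and selects $\{1,2\}$ if $b>a-1$. The mean losses of these models are $(1+b)p$ and $2p$. In either case, the selected model is worse by a fixed factor. By (2), both efficiency properties fail. ■

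### A.8. Proof of Corollary 2

Put

$$\zeta=n^{-1}\mathrm{tr}\{(I_k+X'X)^{-1}\},\qquad x=(2\zeta)^{1/3},\qquad h=\lceil xn\rceil.$$

By (4), $x\to0$, so we may assume that $x\le1$. It suffices to show that $q\le h$. This is immediate if $2h\ge k$.

Otherwise, $\mathrm{tr}(X'X)=nk$ gives $\lambda_{h+1}\le nk/h\le n/x$. The $h+1$ smallest eigenvalues give $(h+1)/(1+\lambda_{k-h})\le\zeta n$, and hence

$$\lambda_{k-h}\ge\frac x\zeta-1=\frac{2}{x^2}-1\ge\frac1{x^2}.$$

Therefore $h\lambda_{k-h}\ge n/x\ge\lambda_{h+1}$, so $q\le h=o(n)$ and Corollary 1 applies.

Finally, since $k<n$,

$$\mathrm{tr}\{(I_k+X'X)^{-1}\}\le\mathrm{tr}\{(X'X)^{-1}\}\le\frac1k\sum_{i=1}^kn\{(X'X)^{-1}\}_{ii}.$$

This proves the statement about the variance inflation factors. ■
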